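# Perpetual Drift Along Prescribed Flows in Adaptive Control-Based Continuation of Certain Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper examines how far the assumption of persistent excitation can be weakened in the model-reference adaptive design of Li and Dankowicz for control-based continuation. That assumption concerns the closed-loop response, but is tested beforehand on the reference input. For every smooth vector field without zeros on an odd-dimensional sphere, we construct a disturbance-free plant in their class with a periodic orbit that passes this test. With this orbit as the reference, the parameter estimate and the leading Fourier coefficients of the control input drift forever along the given field, in a slow time. This happens for every adaptation gain, on an open set of initial conditions that lies away from the orbit and includes a start from rest with zero estimate. The nonlinearity depends periodically on time, and is polynomial whenever the field is. The distance traveled by the estimate can grow like a power of time with exponent arbitrarily close to $1/2$, which is optimal. The examples are exceptional: for analytic plants that satisfy explicit nondegeneracy conditions, a dense set of references yields convergence with no excitation assumption. Nevertheless, small changes in the reference or the true parameter leave transients that are long for every gain.

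**Keywords** Control-based continuation · Model reference adaptive control · Persistent excitation · Parameter convergence

## 1 Introduction

Control-based continuation locates periodic orbits of a physical system by adjusting a periodic reference signal until the feedback input vanishes [1]. The adjustment is made by a root finder, which acts on the Fourier coefficients of the input once transients have died out. The method thus presupposes that these coefficients have limits.

Li and Dankowicz [2] proposed an adaptive controller for this purpose, for plants whose uncertainty is a matched linear combination of known nonlinear functions. They proved that all signals are bounded and that the prediction error tends to zero. They obtained a unique periodic steady state under the further assumption that the known functions are persistently exciting along the closed-loop response. Since this response is not available in advance, they suggested checking excitation along the reference. It is natural to ask whether this check suffices and, if not, whether the loop must at least settle somewhere.

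Earlier results encourage both expectations. In classical model-reference control of linear plants, excitation of the reference model gives global asymptotic stability [3]. With insufficient excitation, the estimates still converge in the excited directions [4], and Krstić [5] showed that they converge to constants for a class of nonlinear adaptive stabilizers. The familiar examples of bursting and chaos in adaptive loops involve perturbations or modeling errors [6,7]. For control-based continuation, Rezaee and Renson [8] dispensed with persistent excitation by changing the controller, which leaves open how the design in [2] behaves without it.

In this paper, we show that both expectations fail for that design, even for an exactly modeled polynomial plant whose reference equals the sought orbit. The Lyapunov function in [2] forces the estimation error to approach a sphere and to travel a distance $o(\sqrt t)$. We show that little more can be said in general. Any smooth flow without equilibria on an odd-dimensional sphere can govern the asymptotic motion, the exponent $1/2$ cannot be lowered, and no choice of adaptation gain helps. The conditional result in [2] is not contradicted, since excitation is lost along the closed-loop response.

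The closest precedent known to us for the mechanism is due to Dinh, Kurdyka, and Orro [9], who showed that trajectories of the horizontal gradient of a polynomial may accumulate on a closed curve. The idea of placing prescribed dynamics on an attracting hypersurface is borrowed from Smale [10], and the addition of cross terms to a weak Lyapunov function is standard [11]. Our contribution is to realize such motion in the full feedback loop, with confinement estimates that are uniform in the adaptation gain.

Section 2 recalls the design and its unconditional properties. Section 3 states and proves the main result, and Section 4 illustrates it. Perturbations are considered in Section 5. Section 6 gives a complementary convergence result for analytic plants, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Model class and control design

Consider the plant

$$\dot q=Aq+b\left(u+\theta^{\mathsf T}Q(t,q)+\sigma\right),\tag{1}$$

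where $q\in\mathbb R^n$, the matrix $A$ is Hurwitz, $Q$ and $\sigma$ are smooth and $T$-periodic in $t$, and only $\theta\in\mathbb R^m$ is unknown. Fix a positive definite matrix $S$ and let $PA+A^{\mathsf T}P=-S$. Given a smooth $T$-periodic reference $r$ and an adaptation gain $\Gamma>0$, the design in [2] is

$$\begin{aligned}
u&=-\hat\theta^{\mathsf T}\big(Q(t,q)-Q(t,r)\big),\\
\dot{\hat\theta}&=-\Gamma e^{\mathsf T}Pb\,Q(t,q),\\
\dot q_m&=Aq_m+b\big(\hat\theta^{\mathsf T}Q(t,r)+\sigma\big).
\end{aligned}\tag{2}$$

Here $e=q_m-q$ is the prediction error and $e(0)=0$. The reference state $x_m$ of [2] equals $q_m-r$.

With $\tilde\theta=\hat\theta-\theta$ and $V=e^{\mathsf T}Pe+|\tilde\theta|^2/\Gamma$, where $|\cdot|$ is the Euclidean norm, we have

$$\dot e=Ae+b\,\tilde\theta^{\mathsf T}Q(t,q),\qquad \dot V=-e^{\mathsf T}Se.\tag{3}$$

The test suggested in [2, Sect. 3.3] is that

$$\int_0^TQ(t,r(t))\,Q^{\mathsf T}(t,r(t))\,\mathrm dt\tag{4}$$

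be positive definite.

### 2.2 Behavior without excitation

By (3), $e$ and $\hat\theta$ are bounded, and hence so are $q_m$ and $q$. As in [2, Sect. 3.2], Barbalat's lemma gives $e\to0$, $\dot{\hat\theta}\to0$, and $\tilde\theta^{\mathsf T}Q(t,q)\to0$. In particular, $|\tilde\theta|$ converges. Moreover, $e$ and $\dot{\hat\theta}$ are square integrable. The Cauchy–Schwarz inequality, applied on a tail of the time axis, then yields

$$\ell(t):=\int_0^t|\dot{\hat\theta}|\,\mathrm dt'=o(\sqrt t).\tag{5}$$

For $a\in\mathbb R^m$, let $q_a$ be the periodic solution of

$$\dot q_a=Aq_a+b\big((\theta+a)^{\mathsf T}Q(t,r)+\sigma\big).\tag{6}$$

It is affine in $a$. The difference $q_m(t)-q_{\tilde\theta(t)}(t)$ therefore obeys a Hurwitz system with input $O(|\dot{\hat\theta}|)$, so that $q(t)-q_{\tilde\theta(t)}(t)\to0$. Since $\dot{\hat\theta}\to0$, every limit point of $\tilde\theta$ is approached uniformly along a sequence of whole periods. It follows that

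$$a^{\mathsf T}Q(t,q_a(t))\equiv0\quad\text{for every limit point }a\text{ of }\tilde\theta.\tag{7}$$

### 2.3 Fixed tracking targets

The dependence of $q_a$ on $a$ distinguishes (2) from the usual tracking loop

$$\dot x=Ax-b\,\tilde\theta^{\mathsf T}Q(t,r+x),\qquad \dot{\hat\theta}=\Gamma x^{\mathsf T}Pb\,Q(t,r+x).$$

In that loop, the same reasoning shows that $x$ is square integrable and that $\tilde\theta^{\mathsf T}Q(t,r)\to0$. The component of $\tilde\theta$ in the span of the vectors $Q(t,r(t))$ thus tends to zero. The orthogonal component has derivative $O(|x|^2)$ and converges as well (cf. [4,5]). The behavior constructed below is therefore impossible with a fixed periodic target.

## 3 A plant with prescribed drift

Let $n=m=2N$, $T=2\pi$, and $\sigma=0$, and put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad \Omega=\operatorname{diag}(J,2J,\dots,NJ),\quad b=(0,1,\dots,0,1)^{\mathsf T},\quad A=\Omega-bb^{\mathsf T}.$$

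This describes a structure with $N$ modes and a single damper at the actuator. No eigenvector of $\Omega$ is orthogonal to $b$, and $A+A^{\mathsf T}=-2bb^{\mathsf T}$. Hence $(A,b)$ is controllable and $A$ is Hurwitz. Define

$$U(t)=\exp(-\Omega t),\qquad c(t)=U(t)b=(-\sin t,\cos t,\dots,-\sin Nt,\cos Nt)^{\mathsf T}.$$

Then $U$ is orthogonal, $|b|^2=|c|^2=N$, and the means of $c$ and $cc^{\mathsf T}$ are $0$ and $\mathbb I/2$. We write $f\asymp g$ if $f/g$ lies between two positive constants for large $t$.

**Theorem 1.** *Let $X$ be a smooth tangent vector field without zeros on the unit sphere $\Sigma\subset\mathbb R^{2N}$, with flow $\Phi$. Fix $S$, an integer $k\ge2$, and $\theta$ and $R$ with $1<|\theta|<R$. There exist a smooth nonlinearity $Q$ and a number $\varepsilon>0$ with the following properties.*

*(i) The function $q^*(t)=\exp(\Omega t)\theta$ is a locally exponentially stable solution of (1) with $u=0$. For $r=q^*$, the matrix (4) equals $\pi\mathbb I$. If $X$ is polynomial, then $Q$ is polynomial in $q$, $\cos t$, and $\sin t$.*

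*Let $r=q^*$, let $\Gamma>0$ be arbitrary, and let $(q(0),\hat\theta(0))$ lie in the open set*

$$\mathcal O=\left\{(q_0,\hat\theta_0):\ 1<|\hat\theta_0-\theta|<R,\ \ |q_0-\hat\theta_0|<\varepsilon\big(|\hat\theta_0-\theta|^2-1\big)^k\right\},$$

*which contains $(0,0)$. Then:*

*(ii) The function $\rho=\Gamma V-1$ is positive, and*

$$\rho\asymp t^{-1/(2k-1)},\qquad \ell\asymp t^{(k-1)/(2k-1)}.$$

*(iii) There is a slow time $\tau\asymp t^{(k-1)/(2k-1)}$, strictly increasing once $\rho\le\rho_\Gamma$, such that for every $L>0$,*

$$\left|\tilde\theta(t')-\Phi_{\tau(t')-\tau(t)}\!\left(\frac{\tilde\theta(t)}{|\tilde\theta(t)|}\right)\right|\le C_{\Gamma,L}\,\rho(t)$$

*whenever $\rho(t)\le\rho_\Gamma$, $t'\ge t$, and $\tau(t')-\tau(t)\le L$. The positive constants $\rho_\Gamma$ and $C_{\Gamma,L}$ do not depend on the initial condition.*

*(iv) As $t\to\infty$, $|q-q^*|\to1$ and*

$$\frac1\pi\int_t^{t+2\pi}u(t')\,c(t')\,\mathrm dt'=\hat\theta(t)+o(1).$$

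*The estimate $\hat\theta$ has no limit, and neither $q$ nor $u$ is asymptotic to a $2\pi$-periodic function.*

Statement (iii) says that the direction of $\tilde\theta$, as a function of $\tau$, is an asymptotic pseudotrajectory of $\Phi$ in the sense of [12]. The integral in (iv) lists the first $N$ harmonics of the input, on which the root finder acts. The exponent of $\ell$ tends to $1/2$ as $k\to\infty$, so the exponent in (5) is optimal.

The rest of this section proves the theorem. The idea is that the state, viewed in a rotating frame, reproduces the estimation error. We may then choose $Q$ almost orthogonal to that error, so that adaptation turns it much faster than it shortens it.

### 3.1 Plant design

Let $h(w)=|w|^2-1$ and $\mathcal D=\{1/2\le|w|\le R+1\}$. We first extend $X$ off the sphere. Let $X_0$ be any smooth extension to $\mathbb R^{2N}$, polynomial if $X$ is polynomial. The quotient $(X(w/|w|)-X_0(w))/h(w)$ extends continuously to $\mathcal D$. Approximate it uniformly there by a polynomial $F$, put $X_1=X_0+hF$, and define

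$$X(w)=|w|^2X_1(w)-\big(w^{\mathsf T}X_1(w)\big)w.$$

This agrees with the given field on $\Sigma$, vanishes to second order at $0$, and satisfies $w^{\mathsf T}X(w)\equiv0$. If the approximation is close enough, it has no zeros in $\mathcal D$.

Let $\lambda$ be the smallest eigenvalue of $S$, and fix $\mu>0$ with $8\mu|Pb|\max_{\mathcal D}|X|\le\lambda$. For small $\varepsilon>0$, let

$$\chi(w)=(-1)^{k+1}\left(1-\frac{|w|^2}{(R+1)^2}\right)^{l},$$

where the integer $l$ is so large that $|\chi|+|\nabla\chi|\le\varepsilon$ on $\mathcal D$. We take

$$Q(t,q)=Y\big(t,U(t)q-\theta\big),\qquad Y(t,w)=\mu\big(\varepsilon h^kw-X(w)\big)+h^{k+1}\chi(w)\,c(t).\tag{8}$$

Then $Q(t,q^*)=Y(t,0)=c(t)$. In the coordinate $w=Uq-\theta$, the uncontrolled plant reads

$$\dot w=-cc^{\mathsf T}w+c\,\theta^{\mathsf T}(Y-c).$$

The system $\dot w=-cc^{\mathsf T}w$ is $\dot q=Aq$ in the rotating frame, and $Y_w(t,0)=(-1)^k\mu\varepsilon\mathbb I$. Thus $w=0$ is an exponentially stable solution for small $\varepsilon$, and (i) follows.

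Until Section 3.5, $C$ denotes positive constants independent of $\Gamma$, $\varepsilon$, and the initial condition. On $\mathbb R\times\mathcal D$, we have $Y=-\mu X+\varepsilon h^kZ$ with $\|Z\|_{C^1}\le C$. For small $\varepsilon$, it follows that

$$\tfrac12\mu|X|\le|Y|\le2\mu|X|,\qquad 4|Pb|\,|Y|\le\lambda\tag{9}$$

on this set. We also introduce

$$\psi=w^{\mathsf T}Y=\mu\varepsilon h^k|w|^2+h^{k+1}\chi\,w^{\mathsf T}c,\qquad p=\frac{\psi\,Y}{|Y|^2}=\varepsilon h^kZ_1,\tag{10}$$

where $\|Z_1\|_{C^1}\le C$ on $\mathbb R\times\mathcal D$.

### 3.2 Closed-loop equations

Define

$$s=e^{\mathsf T}Pb,\qquad \xi=Uq_m-\theta-\tilde\theta,\qquad \Delta=\hat\theta^{\mathsf T}Q(t,r)-(\theta+\tilde\theta)^{\mathsf T}c.$$

In the setting of Theorem 1, $\Delta\equiv0$. We retain this term for use in Section 5. Since

$$w=\tilde\theta+\xi-Ue,\qquad \tilde\theta^{\mathsf T}Y=\psi-Y^{\mathsf T}\xi+Y^{\mathsf T}Ue,\tag{11}$$

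substitution in (1)–(3) gives

$$\begin{aligned}
\dot e&=A_1e+b\,(\psi-Y^{\mathsf T}\xi),\\
\dot\xi&=-cc^{\mathsf T}\xi+\Gamma sY+c\Delta,\\
\dot w&=-cc^{\mathsf T}(\xi-Ue)-c\,\tilde\theta^{\mathsf T}Y+c\Delta,
\end{aligned}\tag{12}$$

where $A_1=A+bY^{\mathsf T}U$. The gain does not appear in the equation for $w$. For $w\in\mathcal D$, (9) implies that

$$2e^{\mathsf T}PA_1e\le-\tfrac\lambda2|e|^2.\tag{13}$$

Finally, let $\zeta=\xi-p$. Since $Y^{\mathsf T}p=\psi$, we obtain

$$\dot e=A_1e-bY^{\mathsf T}\zeta,\qquad \dot\zeta=-cc^{\mathsf T}\zeta+\Gamma sY+f,\qquad f=c\Delta-cc^{\mathsf T}p-\dot p.\tag{14}$$

Dots always denote total derivatives along the solution.

### 3.3 Lyapunov analysis

We construct a quadratic form $W$ in $(e,\zeta)$ such that

$$C^{-1}W\le(1+\Gamma)|e|^2+|\zeta|^2\le CW\tag{15}$$

for $w\in\mathcal D$, and such that

$$\dot W\le-\gamma W+C|f|^2\tag{16}$$

if, in addition, $|\dot Y|\le\eta_0$. The constants $\gamma>0$ and $\eta_0\in(0,1]$ will be independent of $\Gamma$ and $\varepsilon$.

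Let $W_0=\Gamma e^{\mathsf T}Pe+|\zeta|^2$ and $W_1=e^{\mathsf T}Pe/(2\lambda)$. The terms $\pm2\Gamma sY^{\mathsf T}\zeta$ cancel in $\dot W_0$. By (9) and (13),

$$\dot W_0\le-\tfrac\lambda2\Gamma|e|^2-2(c^{\mathsf T}\zeta)^2+2|\zeta||f|,\qquad \dot W_1\le-\tfrac18|e|^2+\tfrac18|\zeta|^2.$$

It suffices to find $W_2$ with $|W_2|\le CW_0$ and

$$\dot W_2\le-\tfrac14|\zeta|^2+C\big(\Gamma|e|^2+(c^{\mathsf T}\zeta)^2+|f|^2\big).\tag{17}$$

Indeed, for a small fixed $\eta>0$, the form $W=W_0+\eta(W_1+W_2)$ then satisfies (15) and

$$\dot W\le-\tfrac\lambda4\Gamma|e|^2-\tfrac\eta8\big(|e|^2+|\zeta|^2\big)+2|\zeta||f|+C|f|^2,$$

which gives (16).

Let $M(t)$ be a periodic symmetric matrix with $\dot M=cc^{\mathsf T}-\mathbb I/2$. If $\Gamma\le1$, take $W_2=\zeta^{\mathsf T}M\zeta$. Then

$$\dot W_2=(c^{\mathsf T}\zeta)^2-\tfrac12|\zeta|^2+2\zeta^{\mathsf T}M\dot\zeta,\qquad |\dot\zeta|\le C\big(|c^{\mathsf T}\zeta|+\sqrt\Gamma|e|+|f|\big),$$

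and (17) follows from Young's inequality.

If $\Gamma>1$, we must remove the large term $\Gamma sY$. Let $\nu=Y/|Y|$, $z=\nu^{\mathsf T}\zeta$, and $\zeta_\perp=\zeta-z\nu$. Then

$$\dot\zeta_\perp=(\mathbb I-\nu\nu^{\mathsf T})(f-cc^{\mathsf T}\zeta)-(\dot\nu\nu^{\mathsf T}+\nu\dot\nu^{\mathsf T})\zeta,\qquad |\dot\nu|\le C\eta_0.$$

Since $|\zeta_\perp|^2=|\zeta|^2-z^2$ and $(c^{\mathsf T}\zeta_\perp)^2\le2(c^{\mathsf T}\zeta)^2+2Nz^2$, it follows that

$$\frac{\mathrm d}{\mathrm dt}\big(\zeta_\perp^{\mathsf T}M\zeta_\perp\big)\le-\tfrac12|\zeta|^2+3Nz^2+2(c^{\mathsf T}\zeta)^2+C|\zeta|\big(|c^{\mathsf T}\zeta|+|f|+\eta_0|\zeta|\big).$$

The term in $z^2$ is offset by a cross term, for which (14) gives

$$\frac{\mathrm d}{\mathrm dt}\big(z\,b^{\mathsf T}e\big)\le-N|Y|z^2+C|e|\big(|\zeta|+|f|\big)+C\Gamma|e|^2.$$

Take $W_2=\zeta_\perp^{\mathsf T}M\zeta_\perp+\kappa_1z\,b^{\mathsf T}e$ with $\kappa_1=6/(\mu\min_{\mathcal D}|X|)$, so that $\kappa_1|Y|\ge3$. Since $|e|^2\le\Gamma|e|^2$, we have $|W_2|\le CW_0$, and Young's inequality yields (17) for small $\eta_0$.

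### 3.4 Confinement

We next show that the estimation error cannot cross the unit sphere. Suppose that

$$e(0)=0,\qquad 1<|\tilde\theta(0)|<R,\qquad |\xi(0)|<\varepsilon\rho(0)^k.\tag{18}$$

In the setting of Theorem 1, this is the definition of $\mathcal O$. We claim that, if $\varepsilon$ is small enough, then for every $\Gamma$,

$$\begin{gathered}
\rho>0,\qquad |\tilde\theta|>1,\qquad 1<|w|<R+1,\qquad -\rho^{2k}\le\dot\rho\le0,\\
|e|+|\xi|+|w-\tilde\theta|+|h-\rho|\le\rho^k
\end{gathered}\tag{19}$$

on every interval $[0,t_1]$ on which $|\Delta|\le\varepsilon|\rho|^k$.

Let $K$ be a constant to be chosen, and let $C_K$ denote constants that may also depend on $K$. Consider a time at which

$$w\in\mathcal D,\qquad\rho>0,\qquad W\le K\varepsilon^2\rho^{2k}.\tag{20}$$

Since $V$ does not increase, $\rho<R^2$ and $|\tilde\theta|<R$. From $w-\tilde\theta=\zeta+p-Ue$ and

$$h-\rho=|w|^2-|\tilde\theta|^2-\Gamma e^{\mathsf T}Pe,$$

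we obtain, by (10) and (15),

$$|w-\tilde\theta|+|h-\rho|\le C_K\varepsilon\big(\rho^k+|h|^k\big).$$

For small $\varepsilon$, the right-hand side is at most $(\rho+|h|)/3$, whence $\rho/2\le h\le2\rho$. Equations (3), (10)–(12), and (15) now give

$$|e|+|\xi|+|w-\tilde\theta|+|h-\rho|+|\dot w|\le C_K\varepsilon\rho^k,\qquad \Gamma e^{\mathsf T}Pe+|\dot\rho|\le C_K\varepsilon^2\rho^{2k}.$$

Thus (20) implies (19) if $\varepsilon$ is small in terms of $K$.

We may likewise arrange that $|\dot w|\le\rho$ and $|\dot Y|\le C(|\dot w|+\varepsilon)\le\eta_0$. Then

$$|\dot p|\le C\varepsilon\big(h^k+h^{k-1}|\dot w|\big)\le C\varepsilon\rho^k,$$

so that $|f|\le C\varepsilon\rho^k$ with a constant independent of $K$. By (16), the ratio $\varpi=W/(\varepsilon^2\rho^{2k})$ satisfies

$$\dot\varpi\le-\gamma\varpi+C_1+C_K\varepsilon^2,$$

where $C_1$ is independent of $K$.

At $t=0$, we have $w=\tilde\theta+\xi$. Hence (18) gives $w\in\mathcal D$, $|h|\le2\rho$, and $|\zeta|\le C\varepsilon\rho^k$. Therefore $\varpi(0)\le C_2$, again independently of $K$. Choose $K>\max\{C_2,2C_1/\gamma\}$. Then fix $\varepsilon$ so small that all the preceding requirements hold and $C_K\varepsilon^2\le C_1$.

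With these choices, (20) cannot fail at a first time. The ratio $\varpi$ decreases when it equals $K$, the point $w$ stays in the interior of $\mathcal D$, and $\dot\rho\ge-\rho^{2k}$ prevents $\rho$ from reaching zero. This proves (19).

### 3.5 Slow dynamics

Now let $\Delta\equiv0$, so that (19) holds for all time, and fix $\Gamma$. From here on, constants may depend on $\Gamma$ and $\varepsilon$. Those in the differential estimates remain independent of the initial condition.

For $r=q^*$, the solution of (6) is $q_a=\exp(\Omega t)(\theta+a)$, and (7) becomes $\psi(t,a)\equiv0$. Averaging (10) over a period gives $h(a)^k|a|^2=0$. Since $|a|\ge1$, every limit point lies on $\Sigma$. Hence $\rho\to0$ and $|q-q^*|=|w|\to1$.

We restrict attention to times at which $\rho\le\rho_\Gamma$, where $\rho_\Gamma$ is sufficiently small. By (10), (12), (19), and $k\ge2$,

$$\psi=\mu\varepsilon\rho^k+O(\rho^{k+1}),\qquad e,\ \xi,\ \dot e,\ \dot\xi=O(\rho^k).\tag{21}$$

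**Rate of approach.** From (12), (21), and Young's inequality, with $\kappa_2$ large,

$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\big(-\rho^kb^{\mathsf T}e\big)&\le-\tfrac12N\mu\varepsilon\rho^{2k}+C\big(|e|^2+|\xi|^2\big),\\
\frac{\mathrm d}{\mathrm dt}\big(\xi^{\mathsf T}(\kappa_2\mathbb I+M)\xi\big)&\le-\tfrac14|\xi|^2+C|e|^2.
\end{aligned}$$

A suitable positive combination $B$ of the two differentiated quantities therefore satisfies

$$\dot B\le-\rho^{2k}+C_3|e|^2,\qquad B,\ \dot B=O(\rho^{2k}).\tag{22}$$

Put $\kappa=\lambda\Gamma/(2C_3)$. Since $\dot\rho\le-\lambda\Gamma|e|^2$, we have

$$\frac{\mathrm d}{\mathrm dt}(\rho+\kappa B)\le-\kappa\rho^{2k}.$$

Here $\rho+\kappa B=\rho+O(\rho^{2k})$. Together with $\dot\rho\ge-\rho^{2k}$, this proves that $\rho\asymp t^{-1/(2k-1)}$.

**Construction of the slow time.** The adaptation law reads

$$\dot{\tilde\theta}=-\Gamma sY=\mu\Gamma s\,X(\tilde\theta)+O(\rho^{2k}).\tag{23}$$

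We have no control over the sign of $s$, so we correct its integral to obtain a monotone clock. Let

$$G=\Gamma e^{\mathsf T}Pe+|\xi|^2+\kappa B.$$

Then $G,\dot G=O(\rho^{2k})$. Equations (12), (13), (21), and (22) give

$$\dot G\le-\kappa\rho^{2k}+2\Gamma s\psi=-\kappa\rho^{2k}+2\mu\varepsilon\Gamma s\rho^k+O(\rho^{2k+1}).$$

Define

$$\tau(t)=\mu\Gamma\int_0^ts\,\mathrm dt'-\frac{G}{2\varepsilon\rho^k}.$$

Differentiating and using the bound on $\dot G$, we find that

$$\frac{\kappa}{2\varepsilon}\rho^k-C\rho^{k+1}\le\dot\tau\le C\rho^k.$$

Thus $\dot\tau/\rho^k$ lies between positive constants, and $\tau\asymp t^{(k-1)/(2k-1)}$. By (9), $C^{-1}|s|\le|\dot{\hat\theta}|\le C\rho^k$. Since $\mu\Gamma\int_0^ts\,\mathrm dt'=\tau+o(1)$, it follows that $\ell\asymp\tau$. This proves (ii).

**Motion along the flow.** Let

$$\beta=\tilde\theta-\frac{G}{2\varepsilon\rho^k}X(\tilde\theta)=\tilde\theta+O(\rho^k).$$

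By (23), $\dot\beta=\dot\tau X(\beta)+O(\rho^{2k})$, that is,

$$\frac{\mathrm d\beta}{\mathrm d\tau}=X(\beta)+O(\rho^k).\tag{24}$$

Moreover, $\beta$ is within $O(\rho)$ of $\tilde\theta/|\tilde\theta|$, and $\rho$ does not increase. Gronwall's inequality in the variable $\tau$ now gives (iii).

**Control input.** By (2) and (8),

$$u=\hat\theta^{\mathsf T}c+\mu\,\hat\theta^{\mathsf T}X(\tilde\theta)+o(1).$$

The estimate changes by $o(1)$ over one period, so the means of $c$ and $cc^{\mathsf T}$ yield the formula in (iv).

If $\tilde\theta$ converged to $a$, then (iii) and $\tau\to\infty$ would give $\Phi_L(a)=a$ for all $L>0$, contrary to $X(a)\neq0$. Since $\dot{\hat\theta}\to0$, the sequence $\hat\theta(2\pi j)$ does not converge either. The formula in (iv) and the relation $q(2\pi j)=\hat\theta(2\pi j)+o(1)$ then exclude $2\pi$-periodic limits for $u$ and $q$. This completes the proof of Theorem 1. ∎

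## 4 Examples

For $N=1$ and $X(w)=Jw$, the plant is the oscillator

$$\ddot y+\dot y+y=\theta^{\mathsf T}Q(t,y,\dot y)+u,$$

with two unknown coefficients and a polynomial nonlinearity. Take $k=2$, and start from rest with zero estimate. By (24), the first-harmonic coefficients of $u$ circle the point $\theta$ a number of times of order $t^{1/3}$, whatever the gain. Meanwhile, the prediction error is $O(t^{-2/3})$. Two unknown coefficients are the fewest possible, since for $m=1$ the convergence of $|\tilde\theta|$ implies that of $\tilde\theta$.

For more elaborate motion, identify $\mathbb R^{2N}$ with $\mathbb C^N$ and let $E_j=|w_j|^2$. Given polynomials $F_j(E)$ with $\sum_jF_j=0$, put

$$X_j(w)=\Big(\mathrm i+\tfrac12F_j(E)\prod_{j'\ne j}E_{j'}\Big)w_j.$$

This polynomial field is tangent to $\Sigma$, and has no zeros there because its component along $\mathrm iw$ equals one. Along its orbits, $\dot E=(\prod_jE_j)F(E)$. After an affine change of coordinates and a change of time, every polynomial system on a bounded region of $\mathbb R^{N-1}$ arises in this way. The Lorenz system is obtained with $N=4$.

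With smooth nonlinearities, we can also prescribe the limit set exactly. Recall that a flow is *minimal* if every orbit is dense.

**Corollary 1.** *Let $\mathcal M$ be a closed manifold of positive dimension with a smooth minimal flow. For large $N$, one can embed $\mathcal M$ in $\Sigma$ and choose $X$ so that $\Phi$ extends this flow and the following holds. For every $\Gamma>0$, the limit set of $\tilde\theta$ equals $\mathcal M$ on a nonempty open subset of $\mathcal O$.*

*Proof.* Embed $\mathcal M$ in the unit sphere of $\mathbb R^N\subset\mathbb C^N$. The generator of the flow is nonzero and real, hence orthogonal to $\mathrm iw$. Extend it to a neighborhood in $\Sigma$, and subtract a large multiple of the gradient of the squared distance to $\mathcal M$. Near $\mathcal M$, the resulting field is linearly independent of $\mathrm iw$, and its flow at least halves the distance to $\mathcal M$ in unit time. Interpolation to $\mathrm iw$ with a cutoff gives a field $X$ without zeros.

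Take an initial condition in $\mathcal O$ with $\rho(0)$ small and $\tilde\theta(0)$ close to $\mathcal M$. Define $t_j$ by $\tau(t_j)=\tau(0)+j$, and let $d_j$ be the distance from $\tilde\theta(t_j)/|\tilde\theta(t_j)|$ to $\mathcal M$. By (iii),

$$d_{j+1}\le\tfrac12d_j+C\rho(t_j)$$

as long as $d_j$ is small. Hence $d_j$ stays small and tends to zero. By (iii) again, the limit set is a nonempty, compact, forward-invariant subset of $\mathcal M$. Minimality forces it to equal $\mathcal M$. ∎

The corollary covers irrational flows on tori of any dimension. It also covers chaotic flows. Herman [13] constructed a real-analytic minimal diffeomorphism of a closed four-dimensional manifold with positive topological entropy, and its suspension is a minimal flow with positive entropy.

## 5 Robustness

An experiment will not use $r=q^*$ exactly. For smooth, non-analytic nonlinearities, this need not matter. The solutions in Theorem 1 never visit the region $|w|<1/2$, so we may alter $Y$ there to equal $c(t)$ for $|w|\le1/4$. Then $Q(t,r)=c(t)$ whenever $\|r-q^*\|_\infty\le1/4$. Since (2) depends on $r$ only through $Q(t,r)$, all these references pass the test (4), and (ii)–(iv) hold for each of them.

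For the unaltered nonlinearity (8), a perturbation of the reference may restore convergence, as Section 6 shows. However, neither it nor a change in the true parameter can do so quickly.

**Theorem 2.** *Let $Q$ be given by (8). There exist $\delta_0,\kappa_0>0$ with the following property. Suppose that the true parameter is $\theta'$, and that*

$$|\theta'-\theta|+\|r-q^*\|_\infty\le\delta,\qquad 0<\delta\le\delta_0.$$

*Then, for every $\Gamma>0$, the solution with $q(0)=\hat\theta(0)=0$ satisfies*

$$|\hat\theta-\theta'|>1\quad\text{and}\quad|q-q^*|>1\qquad\text{for }0\le t\le\kappa_0\,\delta^{-2+1/k}.$$

*Proof.* Put $\tilde\theta=\hat\theta-\theta'$, and retain the definitions of $w$, $\xi$, $\Delta$, and $\rho$. Equations (3), (11), and (12) are unchanged, and

$$\Delta=\hat\theta^{\mathsf T}\big(Q(t,r)-c\big)+(\theta'-\theta)^{\mathsf T}c.$$

Since $|\tilde\theta|\le|\theta'|$, we have $|\Delta|\le C_4\delta$ with $C_4$ independent of $\Gamma$. Also, $\xi(0)=\theta'-\theta$ and $\rho(0)=|\theta'|^2-1$. For small $\delta_0$, it follows that $\rho(0)$ is bounded away from zero, that (18) holds, and that $\varepsilon\rho(0)^k>C_4\delta$.

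The bounds (19) therefore hold until the first time $t_1$, if any, at which $\varepsilon\rho^k=C_4\delta$. Integration of $\dot\rho\ge-\rho^{2k}$ gives

$$(2k-1)\,t_1\ge\left(\frac{\varepsilon}{C_4\delta}\right)^{2-1/k}-\rho(0)^{1-2k}.$$

The claim follows for small $\delta_0$. ∎

For this start from rest, the lower bound on the waiting time grows as the reference improves, even if the gain is retuned for each reference.

## 6 Systems with analytic nonlinearities

We finally return to general plants of the form (1). Under explicit nondegeneracy conditions, analyticity rules out failure on a whole neighborhood of references. As in [2], we consider references for which $\dot r-Ar$ is parallel to $b$, and we call any curve with this property *admissible*.

**Theorem 3.** *Suppose that $Q$ and $\sigma$ are real analytic, that $(A,b)$ is controllable, and that no combination $a^{\mathsf T}Q$ with $a\neq0$ is independent of $q$. Suppose also that the periodic solution of $\dot q=Aq+b\sigma$ does not solve (1) with $u=0$. If the reference $r$ is smooth, admissible, and nowhere analytic, then $\hat\theta\to\theta$ for every gain and every initial condition. Moreover, $q$ and $u$ approach periodic functions determined by $r$.*

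*Proof.* We first show that an admissible curve $x$ on an open interval $I$ is analytic on a subinterval if $F(t,x(t))\equiv0$ for some analytic $F\not\equiv0$ on $I\times\mathbb R^n$.

In controller canonical coordinates, $x=(y,\dot y,\dots,y^{(n-1)})$. Choose such an $F$ depending only on $t,x_1,\dots,x_j$, with $j\ge1$ minimal. Suppose that all derivatives of $F$ with respect to $x_j$ vanished along the curve. By analyticity, the relation would persist with $x_j$ replaced by any constant, and a suitable constant would give a nontrivial relation in fewer variables. This is impossible.

Hence, for some $i\ge0$, the derivative $\partial_{x_j}^iF$ vanishes along the curve while $\partial_{x_j}^{i+1}F$ is nonzero at one of its points. Near that point, the implicit function theorem expresses $y^{(j-1)}$ as an analytic function of $t$ and the lower derivatives. Thus $y$ is analytic there, as claimed.

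Now suppose that $a\ne0$ is a limit point of $\tilde\theta$. By (7) and the preceding claim, $q_a$ is analytic on an interval. By (6), so is $g(t)=(\theta+a)^{\mathsf T}Q(t,r(t))$.

If $\theta+a\ne0$, then $(\theta+a)^{\mathsf T}Q(t,x)-g(t)$ is a nontrivial analytic relation satisfied by $r$. The claim would make $r$ analytic somewhere. If $\theta+a=0$, then $q_a$ is the periodic solution of $\dot q=Aq+b\sigma$, and (7) makes it a solution of the uncontrolled plant. Both cases are excluded, so $\tilde\theta\to0$. The statements about $q$ and $u$ follow from Section 2.2 and (2). ∎

Such references are dense among the smooth admissible ones. Indeed, these are the periodic responses of $\dot r=Ar+bv$ to smooth periodic inputs $v$, and we may take for $v$ a trigonometric polynomial plus a small multiple of a nowhere analytic function.

The polynomial plants (8) satisfy the hypotheses of Theorem 3. If $a^{\mathsf T}Y$ were independent of $w$, comparison of $w=0$ with $w\in\Sigma$ would make $a^{\mathsf T}c(t)$ constant, so that $a=0$. Moreover, $q=0$ does not solve the uncontrolled plant, since $\theta^{\mathsf T}Q(t,0)=-\psi(t,-\theta)$ has nonzero mean. For these plants, convergence therefore holds for references arbitrarily close to $q^*$, and fails at the reference that continuation seeks.

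## 7 Conclusion

For the model class of [2], persistent excitation along the response cannot be replaced by persistent excitation along the reference, even if one asks only that the control input have a steady state. The estimate may follow any smooth flow without equilibria on an odd-dimensional sphere, and its path length may have any of a sequence of growth exponents tending to the largest one that the Lyapunov analysis permits. A small prediction error and slowly changing Fourier coefficients therefore do not certify convergence. Monitoring the excitation integral along the measured response would detect the failure described here.

Our examples use nonlinearities that depend explicitly on time and are built for a given weight matrix $S$ and a given true parameter. Their initial states are not close to the sought orbit. We have not determined whether the same range of behavior occurs with time-independent nonlinearities, or whether perpetual drift can persist on an open set of true parameters.
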